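\documentclass[12pt,pre,aps,preprint]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\G}{{\cal G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Upper Bounds on the Quantizer Error from Weakly Repulsive Particles in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zador's upper bound $\G_Z$ on the minimal quantizer error $\G_{min}$ in $\mathbb{R}^d$ is the error of a Poisson point process. Torquato lowered this bound by using sphere packings that obey a hypothesis on their void statistics. The relative gain obtainable from his formula is $O(2^{-d/2})$. We show that a very weak soft repulsion gives an exponentially larger gain. For general (not necessarily lattice) configurations, we prove that $1-\G_{min}/\G_Z\ge \frac1{18}d^{-3/2}(16/27)^{d/4}$ for every $d\ge40$. In these dimensions this is sharper than the packing bound at every attainable packing density, and it needs no hypothesis. For sufficiently large $d$ we raise the prefactor to $0.65\,d^{-3/4}(\ln d)^{1/2}$. We then solve the quantizer problem asymptotically within the class of sequential processes, in which random trial points are accepted or rejected as they arrive. With $m$ trials per accepted point, where $m\to\infty$ and $m\le e^{c_0d}$ for a small absolute constant $c_0$, the largest possible relative gain is asymptotic to $(32\pi/3)^{1/4}d^{-5/4}(16/27)^{d/4}(\ln m)^{1/2}$.
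\end{abstract}

\maketitle

\section{Introduction}

Many optimization problems of geometry and information theory ask for the lowest-energy arrangement of a system of point particles. The quantizer problem is one of them. It seeks the configuration of unit number density in $\mathbb{R}^d$ for which the mean squared distance from a random location to the nearest point is least \cite{CS}. Torquato \cite{To} showed that this error is a potential energy with interactions of all orders, the $n$-body term being determined by the intersection volume of $n$ spheres. It is natural to ask how far the energy can be pushed below that of the ideal gas, and by what kind of correlations.

The ideal gas, or Poisson process, gives Zador's upper bound $\G_Z$ on the minimal scaled error $\G_{min}$ \cite{Za}. Torquato \cite{To} derived a smaller bound from sphere packings whose conditional nearest-neighbor function obeys a certain inequality. He checked the resulting bound for the densest known lattice packings with $d\le24$ and for the ``ghost'' random sequential addition (RSA) packing \cite{TS}. Later work includes the product lattices of Agrell and Allen for $d\le48$ \cite{AA}, and Ordentlich's bounds for random lattices, which approach $\G_Z$ from above \cite{Or}. We know of no published bound that goes below Torquato's in all high dimensions.

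We call $\Delta=1-\G/\G_Z$ the {\it gain} of a point process with error $\G$. We write
\[
\omega=(16/27)^{1/4}=2^{-0.1887\ldots}.
\]
The gain in Torquato's formula is $O(2^{-d/2})$ whichever packing is used. We construct point processes for which
\[
\Delta\ge\tfrac1{18}\,d^{-3/2}\omega^d\quad(d\ge40),\qquad
\Delta\ge0.65\,d^{-3/4}(\ln d)^{1/2}\omega^d\quad(d\mbox{ large}).
\]
These are Theorems 1 and 2. They imply that Torquato's inequality holds strictly for every $d\ge40$ and every attainable packing density, without his hypothesis.

We also find the exact asymptotic optimum for a large class of disordered processes. A sequential process inspects random trial points one at a time and decides at once whether to keep each. Suppose that $m$ trials are made per retained point, with $m\to\infty$ and $m\le e^{c_0d}$ for a small absolute constant $c_0$. Theorem 3 states that the best possible gain is $(1+o(1))\sigma\sqrt{\ln m}$, where $\sigma\sim(32\pi/3)^{1/4}d^{-5/4}\omega^d$ is the $L^2$ norm of an effective pair potential. The optimum is attained by growing the configuration behind a planar front.

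Several ingredients have antecedents. Our first construction is a two-species, penetrable variant of the ghost RSA process. Soft versions of Mat\'ern's thinning rules were studied by Teichmann, Ballani and van den Boogaart \cite{TBB}. Sequential thinning was used to reduce discrepancy by Dwivedi, Feldheim, Gurel-Gurevich and Ramdas \cite{DFGR}. The constant $\omega^2$ is known as the exponential rate of the additive energy of a ball \cite{Sh}. The factor $\sqrt{\ln m}$ is the extreme-value scale familiar from the random energy model \cite{De}.

Section \ref{def} fixes notation, and Sec.~\ref{back} recalls the packing bound. The effective pair potential is introduced in Sec.~\ref{pot}. We prove the upper bounds in Sec.~\ref{upper} and treat sequential processes in Sec.~\ref{seq}. Section \ref{conc} contains concluding remarks. Two appendices collect estimates of integrals.

\section{Definitions and Preliminaries}
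\label{def}

All point processes have unit mean number density. We measure lengths, but not volumes, in units of $R_0=\Gamma(1+d/2)^{1/d}/\sqrt\pi$. A ball of radius $R$ then has volume $v=R^d$, and we use $v$ and $R$ interchangeably. For a radial function $F$, the symbol $\int F$ denotes the volume integral $d\int_0^\infty F(r)r^{d-1}dr$. Convolution is denoted by $*$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Estimates containing them are asserted for sufficiently large $d$.

The void exclusion probability $E_V(v)$ is the probability that a randomly placed ball of volume $v$ contains no point. The scaled quantizer error is $\G=(2R_0^2/d)\int_0^\infty RE_V\,dR$ \cite{To}. The Poisson process has $E_V=e^{-v}$ and error $\G_Z=R_0^2\,\Gamma(1+2/d)/d$. Hence
\begin{equation}
\Delta=1-\frac{\G}{\G_Z}=\int_0^\infty w(v)\left[e^{-v}-E_V(v)\right]dv,\qquad
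w(v)=\frac{v^{2/d-1}}{\Gamma(2/d)}.
\label{gain}
\end{equation}

We use the standard fact that $\G_{min}\le\G$ for every statistically homogeneous process. To see it, restrict the process to a large cube and add a unit grid on the boundary. The number $n$ of points has mean asymptotic to the volume, and the mean squared error increases by at most $o(1)$. The least error of $n$ points in a unit cube is $(d\,\G_{min}+o(1))n^{-2/d}$ \cite{Za}, so Jensen's inequality gives the claim.

Two balls of volume $v$ with centers a distance $r$ apart have intersection volume $v_2(r;v)=v\,\alpha(r;R)$. With $x=r/(2R)\le1$, one has \cite{To}
\begin{equation}
\alpha(r;R)=K_d\int_x^1(1-t^2)^{(d-1)/2}dt,\qquad
K_d=\frac{2\,\Gamma(1+d/2)}{\sqrt\pi\,\Gamma[(d+1)/2]}.
\label{alpha}
\end{equation}
Log-convexity of the gamma function gives $2d/\pi\le K_d^2\le2(d+1)/\pi$. Inserting a factor $t$ or $t/x$ in the integrand yields
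\begin{equation}
\frac{K_d}{d+1}(1-x^2)^{(d+1)/2}\le\alpha(r;R)\le\frac{K_d}{(d+1)x}(1-x^2)^{(d+1)/2}.
\label{alpha-bounds}
\end{equation}
The intersection lies in a ball of radius $R\sqrt{1-x^2}$. Therefore
\begin{equation}
v_2(r;v)\le v\,\bar\alpha(r)\quad(v\le d),\qquad
\bar\alpha(r)=\left(1-\frac{r^2}{4d^{2/d}}\right)_+^{d/2}.
\label{lens}
\end{equation}

\section{Background: The Sphere-Packing Bound}
\label{back}

For a packing of density $\phi$, Torquato's bound $\G_T(\phi)$ \cite[Sec.~VII\,B]{To} is the error computed from
\[
E_T(v)=\begin{cases}1-v,&v\le\phi,\\
(1-\phi)\exp[-(v-\phi)/(1-\phi)],&v\ge\phi.\end{cases}
\]
His hypothesis on the packing ensures that $E_V\le E_T$.

Since $-(\ln E_T)'\le1/(1-\phi)$, we have $E_T(v)\ge e^{-v/(1-\phi)}$. It follows that $\G_T(\phi)\ge(1-\phi)^{2/d}\G_Z$. Blichfeldt \cite{Bl} proved that every packing has $\phi\le\frac{d+2}{2}2^{-d/2}$. Thus, for every attainable $\phi$,
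\begin{equation}
1-\frac{\G_T(\phi)}{\G_Z}\le\frac{2\phi}{d(1-\phi)}\le1.06\cdot2^{-d/2}\qquad(d\ge40).
\label{T-gain}
\end{equation}

\section{Effective Pair Potential}
\label{pot}

We define the effective pair potential $u$, its norm $\sigma$, and a normalized kernel $\chi$ by
\[
u(r)=\int_0^d w(v)e^{-v}v_2(r;v)\,dv,\qquad
\sigma^2=\int u^2,\qquad
\chi(r)=\frac{u(r)}{\sigma}\one[r\ge1].
\]
By (\ref{lens}), $0\le u\le\bar\alpha$ for $d\ge2$. In particular, $u$ vanishes for $r\ge3$.

\medskip\noindent{\bf Lemma 1:} {\sl As $d\to\infty$,
\begin{equation}
\sigma\sim(32\pi/3)^{1/4}d^{-5/4}\omega^d.
\label{sigma}
\end{equation}
Moreover,
\begin{gather}
\int\bar\alpha^2\le d^C\omega^{2d},\qquad
\int\bar\alpha^3\le d^C\left(\tfrac{27}{64}\right)^{d/2},\qquad
\int_{r\ge3/2}\bar\alpha\le d^C\left(\tfrac{63}{64}\right)^{d/2},\label{powers}\\
\sup\chi\le e^{-cd},\qquad 1-e^{-cd}\le\int\chi^2\le1,\label{chi}\\
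\chi*\chi(r)\le\min\{1,d^Ce^{-dr^2/11}\},\qquad
\int v_2\,(\chi*\chi)\le v\,\sigma e^{-cd}\quad(v\le d).\label{conv}
\end{gather}}

The proof is in Appendix \ref{appA}. The following picture motivates the constructions but is not used in the proofs. In an ideal gas, the field $\sum_pu(y-p)$ has standard deviation $\sigma$. Most of this fluctuation comes from the exponentially many neighbors at distance about $2/\sqrt3$. Placing new points where the field is low should therefore gain a multiple of $\sigma$. The last estimate in (\ref{conv}) says that the density fluctuations caused by this choice cost much less.

\section{Improved Upper Bounds}
\label{upper}

\subsection{A Two-Stage Process}

Let $a,b>0$ with $a+b=1$. Let $\psi$ be a radial function of compact support with $0\le\psi\le\beta<1/2$. First take a Poisson process $X_1$ of density $a$. Given $X_1$, take a Poisson process $X_2$ of intensity $b\,\xi(y)$, where
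\[
\xi(y)=e^{a\int\psi}\prod_{p\in X_1}[1-\psi(y-p)].
\]
Equivalently, each point $p$ of $X_1$ independently deletes a trial point $y$ with probability $\psi(y-p)$. We use the Poisson formula $\E\prod_{p\in X_1}[1-F(p)]=e^{-a\int F}$. It gives $\E\xi=1$, so $X_1\cup X_2$ is homogeneous with unit density.

\medskip\noindent{\bf Lemma 2:} {\sl In every dimension, the process $X_1\cup X_2$ satisfies
\begin{equation}
E_V(v)\le e^{-v-abP(v)}+\frac{b^2}{2}e^{-a(1-2\beta)v}Q(v),
\label{EV}
\end{equation}
where $P(v)=\int v_2\,\psi$ and $Q(v)=\int v_2\,(e^{a\psi*\psi}-1)$.}

\medskip\noindent{\it Proof.} Fix a ball $B$ of volume $v$. Condition on $X_1\cap B=\emptyset$, an event of probability $e^{-av}$. Under this conditioning,
\[
\E\xi(y)=e^{a\psi*\one_B(y)},\qquad
\frac{\E\xi(y)\xi(y')}{\E\xi(y)\,\E\xi(y')}=\exp\Big[a\int_{B^c}\psi(y-p)\psi(y'-p)\,dp\Big].
\]
The first quantity lies between $1+a\psi*\one_B(y)$ and $e^{a\beta v}$. Hence $Y=b\int_B\xi$ has mean at least $bv+abP$ and variance at most $b^2e^{2a\beta v}Q$. The conditional probability that $X_2$ misses $B$ is $\E e^{-Y}$. Since $Y\ge0$, Taylor's theorem gives $\E e^{-Y}\le e^{-\E Y}+\frac12\Var Y$. $\square$

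\subsection{An Explicit Bound}

\noindent{\bf Theorem 1:} {\sl For every $d\ge40$ and every attainable packing density $\phi$,
\[
\G_{min}\le\G_Z\left[1-\frac{(16/27)^{d/4}}{18\,d^{3/2}}\right]<\G_T(\phi).
\]}

\noindent{\it Proof.} Take
\[
a=\tfrac56,\qquad b=\tfrac16,\qquad D=2/\sqrt3,\qquad \beta=D^{-d/2},\qquad \psi=\beta\,\one[r\le D].
\]
Then $\beta<0.057$ and $a(1-2\beta)>0.73$. Also $\psi*\psi=\alpha(r;D)$. Put $\delta=d^{-1/2}\omega^d$, which is less than $10^{-3}$.

We first estimate $P$ and $Q$ at $v=1$. By (\ref{alpha-bounds}),
\[
P(1)\ge\beta D^d\alpha(D;1)\ge\sqrt{\frac{4}{3\pi}}\,\frac{\sqrt d}{d+1}\,\omega^d\ge0.635\,\delta.
\]
By convexity, $Q(1)\le(e^{a}-1)J\le1.31J$, where $J=\int\alpha(r;1)\alpha(r;D)$. We have $(1-r^2/4)(1-3r^2/16)\le(1-7r^2/32)^2$. The maximum of $r(1-7r^2/32)$ over $r\ge0$ is $\gamma=(128/189)^{1/2}$. Thus (\ref{alpha-bounds}) gives
\[
J\le\frac{8D}{\pi}\int_0^2r^{d-3}\Big(1-\frac{7r^2}{32}\Big)^{d+1}dr
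\le\frac{8D}{\pi}\gamma^{d-10}\int_0^{\sqrt{32/7}}r^7\Big(1-\frac{7r^2}{32}\Big)^{11}dr.
\]
The last integral equals $(32/7)^4/10920$, so $J\le0.83\,\gamma^d$. The quantity $0.83\sqrt d\,(\gamma/\omega)^d$ decreases for $d\ge40$ and is below $0.41$ at $d=40$. Therefore $Q(1)\le0.54\,\delta$.

Next we vary $v$. For a nonincreasing radial function $F\ge0$,
\[
\int v_2F=v\int\alpha(r;R)F(r)=v^2\int\alpha(r;1)F(Rr).
\]
The middle integral is nondecreasing in $v$, and the last is nonincreasing. It follows that
\[
abP(v)\ge0.088\,\delta\min(v,v^2),\qquad Q(v)\le0.54\,\delta\max(v,v^2).
\]
We insert these in (\ref{EV}) and (\ref{gain}), and use $1-e^{-z}\ge z-z^2/2$. The integrals needed are
\begin{gather*}
\int_0^\infty v^{2/d}\min(1,v)e^{-v}dv\ge1-\frac1e-\frac2d\int_0^1v|\ln v|\,dv\ge0.619,\\
\int_0^\infty v^{2/d}\max(1,v)e^{-0.73v}dv\le\int_0^\infty(1+v^{1.05})e^{-0.73v}dv\le3.4.
\end{gather*}
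The quadratic term costs at most $\frac12\Gamma(2+2/d)(0.088\,\delta)^2$. Hence
\[
\Gamma(2/d)\,\Delta\ge0.61\cdot0.088\,\delta-\frac{0.54\cdot3.4}{72}\,\delta>\frac{\delta}{36}.
\]
Since $\Gamma(2/d)\le d/2$, the first inequality follows.

At $d=40$ we have $\omega^d/(18d^{3/2})>1.17\times10^{-6}$, whereas the right side of (\ref{T-gain}) is below $1.02\times10^{-6}$. The ratio of the former to the latter increases for $d\ge40$. This proves the second inequality. $\square$

\subsection{A Sharper Bound in High Dimensions}

A stronger repulsion, shaped like $u$, improves the prefactor.

\medskip\noindent{\bf Theorem 2:} {\sl As $d\to\infty$,
\[
1-\frac{\G_{min}}{\G_Z}\ge\left(\sqrt{2/27}-o(1)\right)\sigma\sqrt{d\ln d}.
\]
In particular, the left side exceeds $0.65\,d^{-3/4}(\ln d)^{1/2}\omega^d$ for all sufficiently large $d$.}

\medskip\noindent{\it Proof.} Fix $0<\theta<1/2$. Take $a=1/3$, $b=2/3$, $s=\theta d\ln d$ and $\psi=\sqrt{s/a}\,\chi$. By (\ref{chi}), $\beta=\sup\psi$ is exponentially small. So $P(v)\le\beta v^2$ tends to zero uniformly for $v\le d$. The contribution of the first term of (\ref{EV}) to (\ref{gain}) is therefore at least
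\[
(1-o(1))\,ab\int_0^dwe^{-v}P\,dv=(1-o(1))\,ab\int u\psi=(1-o(1))\,b\sqrt{as}\,\sigma.
\]

We show that the second term costs $o(\sigma)$. By (\ref{conv}), $a\psi*\psi=s\,\chi*\chi$ is at most $s$ everywhere. It is at most $1$ for $r\ge r_0=C\sqrt{(\ln d)/d}$. The short-range part of $Q$ is controlled by
\[
e^sr_0^d=\exp\left[(\theta-\tfrac12+o(1))\,d\ln d\right]=o(\sigma).
\]
Using $e^z-1\le2z$ on $[0,1]$ and (\ref{conv}), we obtain for $v\le d$
\[
Q(v)\le v\,(e^sr_0^d+2s\sigma e^{-cd})=v\cdot o(\sigma).
\]
For all $v$ we have $Q(v)\le v+2v^2$, because $v_2\le v$ and $\int v_2=v^2$. Finally, $a(1-2\beta)\ge1/4$ and $e^{-1/4}<\omega$. Both ranges $v\le d$ and $v>d$ thus cost $o(\sigma)$.

Now let $\theta\to1/2$. The numerical statement follows from (\ref{sigma}), since $\sqrt{2/27}\,(32\pi/3)^{1/4}=0.654\ldots$. $\square$

\section{Results for Sequential Processes}
\label{seq}

\subsection{Definitions and Statement}

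Let $\T$ be a cubic torus of side at least $d$ and volume $|\T|$. A {\it schedule} is a nonrandom measure $\pi(dt,dy)$ on $[0,1]\times\T$ whose spatial marginal is volume and whose time marginal has no atoms.

A {\it sequential process of rate $m$} places points in $\T$ one at a time, with expected total number $|\T|$. We require that its space-time counting measure $\nu$ have compensator $\lambda_t(y)\pi(dt,dy)$ in some filtration, where $\lambda$ is predictable and $0\le\lambda\le m$. The error of the process is averaged over realizations. If no point is placed, the nearest-neighbor distance is taken to be the diameter of $\T$.

For example, let trial points form a Poisson process of intensity $m\pi$, and accept a trial at $(t,y)$ with a probability $\lambda_t(y)/m$ that may depend on the entire past. This covers the standard and ghost RSA processes run until there are $m$ trials per retained sphere on average.

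\medskip\noindent{\bf Theorem 3:} {\sl There is an absolute constant $c_0>0$ with the following property. Let $d\to\infty$ and $2\le m=m(d)\le e^{c_0d}$.

(i) Uniformly over all sequential processes of rate $m$,
\[
\Delta\le(1+o(1))\,\sigma\sqrt{\ln m}.
\]

(ii) If also $m\to\infty$, there are sequential processes of rate $m$ with
\[
\Delta\ge(1-o(1))\,\sigma\sqrt{\ln m}.
\]}

In this section $F\lesssim F'$ means $F\le(md)^CF'$. The constants $c$ and $C$ will not depend on $c_0$. We choose $c_0$ last, so small that each of the finitely many quantities shown to be $\lesssim e^{-cd}$ tends to zero.

We need two standard facts about point processes with continuous compensators \cite{Br}. Put $\tilde\nu=\nu-\lambda\pi$, and let $F,F'$ be bounded and predictable.
\begin{itemize}
\item The integrals $\int F\,d\tilde\nu$ and $\int F'd\tilde\nu$ up to time $t$ are martingales. Their covariance is $\E\int FF'\lambda\,d\pi$.
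\item The process $\exp[\int F\,d\nu-\int(e^F-1)\lambda\,d\pi]$ is a martingale of mean one.
\end{itemize}

There are two natural probability averages, over voids and over particles:
\[
\langle F\rangle_V=\frac1{|\T|}\E\int F(x)\,dx,\qquad
\langle F\rangle_P=\frac1{|\T|}\E\int F_t(y)\lambda_t(y)\,\pi(dt,dy).
\]
Let $\Lambda_t(y)$ be the spatial density of $\lambda\pi$ accumulated up to time $t$, and put $\Lambda=\Lambda_1$. Then $0\le\Lambda\le m$ and $\langle\Lambda\rangle_V=1$.

\subsection{Reformulation of the Gain as a Local Field}

Fix $v\le d$. Let $f$ be the indicator of the ball of volume $v$ about the origin, and let $f_y(x)=f(x-y)$. Define
\[
\zeta_t(x)=f*\Lambda_t(x)-v,\qquad \zeta=\zeta_1,\qquad \tau_x=\inf\{t:\zeta_t(x)>2\},
\]
with $\inf\emptyset=\infty$. Let $I_t(x)$ indicate that the ball about $x$ is still empty at time $t$. Thus $E_V(v)=\langle I_1\rangle_V$. Let $U_t(x)$ be the process $I_t(x)e^{\zeta_t(x)}$ stopped at $\tau_x$. It takes values in $[0,e^2]$, starts at $e^{-v}$, and satisfies
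\begin{equation}
dU_t(x)=-U_{t-}(x)\,\one[t\le\tau_x]\int f_p(x)\,\tilde\nu(dt,dp).
\label{dU}
\end{equation}
Hence it is a martingale. The dependence of $f$, $\zeta$, $\tau$ and $U$ on $v$ is left implicit.

Define the {\it local field}
\[
H_t(y)=\int_0^dw(v)\int f_y(x)\,[U_t(x)-e^{-v}]\,dx\,dv.
\]
By (\ref{dU}),
\begin{equation}
dH_t(y)=-\int A_t(y,p)\,\tilde\nu(dt,dp),\qquad
A_t(y,p)=\int_0^dw\int f_yf_p\,U_{t-}\one[t\le\tau_x]\,dx\,dv.
\label{dH}
\end{equation}
Note that $0\le A_t(y,p)\le d^C\bar\alpha(y-p)$.

\medskip\noindent{\bf Lemma 3:} {\sl Every sequential process of rate $m$ satisfies
\begin{equation}
\Delta=\langle H\rangle_P-\int_0^dw\,g\,dv+\int_d^\infty w\,(e^{-v}-E_V)\,dv,
\label{identity}
\end{equation}
where $0\le g(v)\le4\langle\zeta^2\rangle_V$. For $v\le2$ one also has $g(v)\ge\langle U_1\zeta^2\rangle_V/(4m)$.}

\medskip\noindent{\it Proof.} Put $g=\langle I_1-U_1(1-\zeta)\rangle_V$. Since $\langle U_1\rangle_V=e^{-v}$ and $\langle\zeta\rangle_V=0$,
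\[
e^{-v}-E_V=\langle(U_1-e^{-v})\,f*\Lambda\rangle_V-g.
\]
The first term on the right is the particle average of $f*(U_1-e^{-v})$. As $\lambda_t$ is known at time $t$, the martingale property allows us to replace $U_1$ by $U_t$ in that average. Integration against $w$ gives (\ref{identity}).

The bounds on $g$ hold pointwise. If $\zeta\le2$, the quantity averaged is
\[
U_1(e^{-\zeta}-1+\zeta)=I_1\int_0^\zeta ze^z\,dz,
\]
which lies between $U_1\zeta^2/4$ and $4\zeta^2$. If $\zeta>2$, it is $I_1+U_1(\zeta-1)$, which lies between $U_1\zeta/2$ and $4\zeta^2$. Finally, $\zeta\le2m$ when $v\le2$. $\square$

\medskip
We next compare the many-body kernel $A$ with the pair potential $u$. Let
\[
M^v_t(y,p)=\int f_yf_p\,(U_t-e^{-v})\,dx.
\]
By (\ref{dU}), this is an integral against $\tilde\nu$ whose integrand is bounded in absolute value by $e^2(f_yf_p)*f$. Expanding the square gives
\[
\iint[(f_yf_p)*f(p')]^2dp\,dp'=\iint f_y(x)f_y(x')\,v_2(x-x')^2dx\,dx'=\int v_2^3.
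\]
Doob's inequality therefore yields
\begin{equation}
\E\int\sup_t|M^v_t(y,p)|^2dp\le4e^4m\,v^3\int\bar\alpha^3.
\label{M}
\end{equation}
Define
\[
N(y,p)=\int_0^dw\,\sup_t|M^v_t(y,p)|\,dv,\qquad
N'(y,p)=e^2\int_0^dw\int f_yf_p\,\one[\zeta(x)>2]\,dx\,dv.
\]
From (\ref{dH}) and the definition of $u$,
\begin{equation}
u(y-p)-N-N'\le A_t(y,p)\le u(y-p)+N.
\label{A}
\end{equation}
Since $27/64<16/27$, Minkowski's inequality with (\ref{M}) and (\ref{powers}) gives, for every $y$,
\begin{equation}
\E\int N(y,p)^2dp\lesssim\sigma^2e^{-cd}.
\label{N}
\end{equation}

\subsection{Proof of the Limit on the Gain}

We first show that a process which is at least as good as the ideal gas has nearly uniform intensity on the scale of $u$. Let $\kappa=u^2/\sigma^2$, a probability density.

\medskip\noindent{\bf Lemma 4:} {\sl In the setting of Theorem 3, if $\Delta\ge0$, then $\langle\Lambda\;\kappa*\Lambda\rangle_V=1+o(1)$, uniformly over such processes.}

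\medskip\noindent{\it Proof.} By (\ref{dH}) and (\ref{powers}), $\E H_t(y)^2\lesssim\omega^{2d}$. Hence $\langle H\rangle_P\lesssim\omega^d$. The last term of (\ref{identity}) is at most $e^{-d}$, and $w\ge1/d$ on $[1,2]$. Lemma 3 therefore supplies a value $v\in[1,2]$ with $\langle U_1\zeta^2\rangle_V\lesssim\omega^d$. We fix this $v$.

To remove the weight $U_1$, write $\zeta=f*(\Lambda-1)$ and use $|\Lambda-1|\le m$. This gives
\[
\left|\langle(U_1-e^{-v})\zeta^2\rangle_V\right|\le m^2\sup_y\int\E|M^v_1(y,p)|\,dp.
\]
On $|y-p|\le3/2$ we apply the Cauchy--Schwarz inequality and (\ref{M}). Elsewhere we use $|M_1^v|\le e^2v_2$. By (\ref{powers}), the right side is
\[
\lesssim(3/2)^{d/2}(27/64)^{d/4}+(63/64)^{d/2}\le2e^{-d/128}.
\]
Thus $\langle\zeta^2\rangle_V\lesssim e^{-d/128}$.

Let $S(k)$ be the mean squared modulus of the Fourier coefficient of $\Lambda-1$ at wave vector $k$. Parseval's identity gives
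\[
\sum_kS(k)\le m^2,\qquad
\sum_k\hat f(k)^2S(k)=\langle\zeta^2\rangle_V,\qquad
\langle\Lambda\;\kappa*\Lambda\rangle_V=1+\sum_k\hat\kappa(k)S(k).
\]
Appendix \ref{appB} shows that $\hat f(k)^2\ge e^{-d/300}$ for $|k|\le d/25$, and that $|\hat\kappa(k)|\le e^{-cd}$ for $|k|>d/25$. Since $|\hat\kappa|\le1$, both ranges contribute $\lesssim e^{-cd}$ in absolute value to the last sum. $\square$

\medskip\noindent{\it Proof of Theorem 3(i).} We may assume $\Delta\ge0$. Let
\[
\Sigma_t(y)=\int_{t'\le t}A_{t'}(y,p)^2\lambda_{t'}(p)\,\pi(dt',dp).
\]
Suppose first that $A$ is replaced by $u$ in this integral. The particle average is then exactly $\frac12\sigma^2\langle\Lambda\;\kappa*\Lambda\rangle_V$. Indeed, the two time orderings of a pair contribute equally, and ties have measure zero. Since $0\le A\le u+N$, Lemma 4 and (\ref{N}) give
\begin{equation}
\langle\Sigma\rangle_P\le(\tfrac12+o(1))\,\sigma^2.
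\label{Sigma}
\end{equation}

For $\eta>0$, apply the exponential martingale with $F=-\eta A$. Because $e^{-z}-1+z\le z^2/2$ for $z\ge0$, we get
\[
\E\exp\left[\eta H_t(y)-\tfrac12\eta^2\Sigma_t(y)\right]\le1
\]
for every $(t,y)$. As $\lambda\le m$, the particle average of this exponential is at most $m$. Jensen's inequality now yields
\[
\eta\langle H\rangle_P\le\ln m+\tfrac12\eta^2\langle\Sigma\rangle_P.
\]
Take $\eta=2\sqrt{\ln m}/\sigma$ and use (\ref{Sigma}). We find $\langle H\rangle_P\le(1+o(1))\sigma\sqrt{\ln m}$. By Lemma 3, $\Delta\le\langle H\rangle_P+e^{-d}$, which proves the claim. $\square$

\subsection{Growth Behind a Planar Front}

The factor $1/2$ in (\ref{Sigma}) suggests that each new point should see exactly half of its neighbors. This happens when space is filled from one side to the other.

\medskip\noindent{\it Proof of Theorem 3(ii).} Take the torus of side $d$. Inspect the location $y$ at time $y_1/d$, where $y_1\in(0,d]$ is its first coordinate. Divide $\T$ into slabs of thickness $d^{-2}$ in this coordinate. Let $t_y$ be the time at which inspection of the slab containing $y$ begins.

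Fix $0<\varepsilon<1$, and put $s=2(1-\varepsilon)\ln m$ and $\psi=\sqrt{2s}\,\chi$. By (\ref{chi}), $\sup\psi\to0$. Define
\[
Z_t(y)=e^{\psi*\Lambda_t(y)}\prod_{p\text{ placed by time }t}[1-\psi(y-p)],\qquad
T_y=\inf\{t:Z_t(y)>m\}.
\]
Let $T'_y=\min(t_y,T_y)$, and use the intensity $\lambda(y)=Z_{T'_y}(y)$. It depends only on earlier slabs, so the process is defined by a finite recursion.

We have $dZ_t(y)=-Z_{t-}(y)\int\psi(y-p)\,\tilde\nu(dt,dp)$, and $Z$ has no upward jumps. Stopped at $T'_y$, it is thus a martingale with values in $[0,m]$. It equals $m$ if $T_y\le t_y$. In particular $\E\lambda(y)=1$, and the process is sequential of rate $m$. The covariance formula gives
\begin{equation}
0\le\operatorname{Cov}[\lambda(y),\lambda(y')]\le m^3\,\psi*\psi(y-y').
\label{cov}
\end{equation}

{\it The error terms in (\ref{identity}).} By (\ref{cov}) and (\ref{conv}),
\begin{equation}
\E\zeta(x)^2\lesssim v\,\sigma e^{-cd}\qquad(v\le d).
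\label{zeta}
\end{equation}
Hence $\int_0^dwg\,dv=o(\sigma)$. At $v=d$ we have $I_1\le e^{d/2}U_1$ unless $\zeta<-d/2$. Chebyshev's inequality then gives
\[
E_V(d)\le e^{-d/2}+\langle\zeta^2\rangle_V\lesssim\sigma e^{-cd}.
\]
The function $E_V$ is nonincreasing and vanishes when $R$ exceeds the diameter $d^{3/2}/2$. The integral of $w$ up to that radius is at most $d^3$. It follows that $\Delta\ge\langle H\rangle_P-o(\sigma)$.

{\it Reduction to the pair potential.} The covariance formula and (\ref{dH}) give
\[
\E\,\lambda(y)H_{y_1/d}(y)=\E\int_{t\le T'_y}Z_{t-}(y)\,\psi(y-p)A_t(y,p)\,\lambda(p)\,\pi(dt,dp)\ge0.
\]
Since this is nonnegative, it suffices to treat $3\le y_1\le d-3$. This range is a fraction $1-o(1)$ of $\T$.

By (\ref{zeta}), $\Prob[\zeta(x)>2]\lesssim e^{-cd}$. Minkowski's inequality and (\ref{powers}) then show that $N'$ also satisfies (\ref{N}). By (\ref{A}), replacing $A$ by $u$ in the last display changes it by at most
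\[
m^2\sqrt{2s}\,\Big[\E\int(N+N')^2dp\Big]^{1/2}=o(\sigma).
\]
Now $\psi u=\sigma\psi^2/\sqrt{2s}$. Put $q_t=\psi^2*\Lambda_t(y)$, which is continuous and nondecreasing in $t$. The martingale property of the stopped process $Z$ yields
\begin{equation}
\E\,\lambda(y)H_{y_1/d}(y)=\frac{\sigma}{\sqrt{2s}}\,\E\int_0^{T'_y}Z_t\,dq_t+o(\sigma)
=\frac{\sigma}{\sqrt{2s}}\,\E\big[\lambda(y)\,q_{T'_y}\big]+o(\sigma).
\label{main}
\end{equation}

{\it Concentration of $q$.} The function $\chi^2$ is radial and supported in $1\le r<3$. Its mass in the slab $|p_1|\le d^{-2}$ is therefore $o(1)$. Since $\E\lambda=1$, (\ref{chi}) gives $\E q_{t_y}=(1+o(1))s$. By (\ref{cov}),
\[
\Var q_{t_y}\le m^3\iint\psi^2(p)\psi^2(p')\,\psi*\psi(p-p')\,dp\,dp'\lesssim e^{-d/44}+2^{-d}.
\]
Here we used (\ref{conv}) for $|p-p'|\ge1/2$, and the volume $2^{-d}$ of the remaining ball together with $\psi\le1$. Let ${\cal A}$ be the event $|q_{t_y}-\E q_{t_y}|\le1$. Then $m\,\Prob({\cal A}^c)=o(1)$. Since $s\to\infty$, we have $q_{t_y}=(1+o(1))s$ on ${\cal A}$.

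{\it The cap $m$ is rarely reached.} Because $\sup\psi\to0$, there is a constant $\mu=(1+o(1))\varepsilon(1+\varepsilon)/2$ such that
\[
(1-\psi)^{1+\varepsilon}-1+(1+\varepsilon)\psi\le\mu\psi^2.
\]
Apply the exponential martingale with $F=(1+\varepsilon)\ln(1-\psi)$, stopped at $T'_y$. It gives $\E[\lambda(y)^{1+\varepsilon}\exp(-\mu q_{T'_y})]\le1$. Consequently
\[
m\,\Prob({\cal A},\,T_y\le t_y)\le m^{-\varepsilon}e^{(1+o(1))\mu s}=m^{-\varepsilon^3+o(1)}\to0.
\]

Thus the event ${\cal A}\cap\{T_y>t_y\}$ carries all but $o(1)$ of $\E\lambda(y)=1$. On this event $q_{T'_y}=(1+o(1))s$. All estimates are uniform in $y$, so (\ref{main}) gives
\[
\Delta\ge(1-o(1))\,\sigma\sqrt{s/2}=(1-o(1))\,\sigma\sqrt{(1-\varepsilon)\ln m}.
\]
Letting $\varepsilon\to0$ sufficiently slowly completes the proof. $\square$

\section{Concluding Remarks and Discussion}
\label{conc}

We have raised the gain over Zador's bound from the $O(2^{-d/2})$ allowed by the sphere-packing formula to $2^{-(0.1887\ldots+o(1))d}$. The gain is still exponentially small. The processes that achieve it have no hard core. They use instead an exponentially weak repulsion from exponentially many neighbors.

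For sequential processes of rate $m\le e^{c_0d}$ with $m\to\infty$, the many-body problem reduces to the single pair potential $u$. Theorem 3 determines the exponent, the power of $d$ and the leading constant. It does not give a lower bound on $\G_{min}$ itself, because it does not cover arbitrary configurations such as lattices or saturated packings. The process of Theorem 2 also lies outside its range.

Two questions remain. One is whether any configuration has a gain exponentially larger than $(16/27)^{d/4}$. The other is whether growth behind a front still yields $\sigma\sqrt{\ln m}$ when $\ln m$ is as large as $\frac12d\ln d$. If so, the constant $\sqrt{2/27}$ in Theorem 2 could be replaced by $\sqrt{1/2}$.

\appendix

\section{Estimates of Intersection Volumes}
\label{appA}

Here we prove Lemma 1. Let $L(v,v')=\int\alpha(r;R)\alpha(r;R')$. Fix $v$ and put $x=r/2$. Formula (\ref{alpha}) gives
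\[
\alpha(r;R)\sim\sqrt{\frac2{\pi d}}\;\frac{(1-x^2)^{(d+1)/2}}{x}\;v^{x^2/(1-x^2)},
\]
uniformly for $x$ in compact subsets of $(0,1)$. The function $r(1-r^2/4)$ has its maximum $\omega^2$ at $r=2/\sqrt3$, where its logarithm has second derivative $-9/4$. By (\ref{lens}), values of $r$ away from this point are negligible. Laplace's method gives
\[
L(v,v')\sim\sqrt{vv'}\,\sqrt{\frac{32}{3\pi d}}\;\omega^{2d}.
\]
Scaling and the Cauchy--Schwarz inequality give $L(v,v')\le\sqrt{vv'}\,L(1,1)$ for all $v,v'$. By dominated convergence, $\sigma^2\sim[(2/d)\Gamma(3/2)]^2L(1,1)$. This is (\ref{sigma}).

In the estimates that follow, the dilation by $d^{1/d}$ in $\bar\alpha$ costs only powers of $d$. The function $r(1-r^2/4)^{j/2}$ increases up to $r^2=4/(j+1)$ and decreases afterwards. The cases $j=2,3,1$ give (\ref{powers}). Likewise,
\[
\bar\alpha(1)\le d^C(3/4)^{d/2},\qquad \int_{r\le1}\bar\alpha^2\le d^C(3/4)^d.
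\]
These imply (\ref{chi}), since $3/4<\omega^2$.

For the convolutions, bound the concave function $\ln(1-z)$ by its tangents at $z=1/3$ and $z=2/5$:
\[
(1-r^2/4)_+^{d/2}\le\min\left\{(2/3)^{d/2}e^{d/4-3dr^2/16},\ (3/5)^{d/2}e^{d/3-5dr^2/24}\right\}.
\]
In our units, a Gaussian $F=e^{-\mu r^2}$ satisfies
\[
F*F=\Gamma(1+d/2)(2\mu)^{-d/2}e^{-\mu r^2/2},\qquad
\int F\,(F*F)=\Gamma(1+d/2)^2(3\mu^2)^{-d/2}.
\]
Use the first majorant in the first formula and the second majorant in the second. With Stirling's formula and $3/32>1/11$, we obtain
\[
\bar\alpha*\bar\alpha(r)\le d^C\omega^{2d}e^{-dr^2/11},\qquad
\int\bar\alpha\,(\bar\alpha*\bar\alpha)\le d^C(1296/3125)^{d/2}.
\]
Now $\chi\le\bar\alpha/\sigma$ and $\chi*\chi\le\int\chi^2\le1$. Since $1296/3125<0.42<0.45<\omega^6$, the estimates (\ref{conv}) follow.

\section{Estimates of Fourier Transforms}
\label{appB}

Let $\Omega_n(z)=\Gamma(n/2)(2/z)^{n/2-1}J_{n/2-1}(z)$. This is the Fourier transform of the uniform probability measure on the unit sphere in $\mathbb{R}^n$. We use the classical formulas \cite{Wa}
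\[
\Omega_n(z)=\prod_i\Big(1-\frac{z^2}{j_i^2}\Big),\qquad
\sum_ij_i^{-2}=\frac1{2n},\qquad j_i>\frac n2-1,
\]
where the $j_i$ are the positive zeros of $J_{n/2-1}$. For $n\ge8$ and $0\le z\le n/4$ they imply
\[
e^{-z^2/n}\le\Omega_n(z)\le e^{-z^2/(2n)}.
\]

We have $\hat f(k)=v\,\Omega_{d+2}(R|k|)$. For $1\le v\le2$, $|k|\le d/25$ and large $d$, the lower bound gives $\hat f(k)^2\ge e^{-d/300}$.

Bessel's equation $\Omega_d''+(d-1)\Omega_d'/z+\Omega_d=0$ shows that $\Omega_d^2+\Omega_d'^2$ is nonincreasing. Also $\Omega_d'=-(z/d)\Omega_{d+2}$. Evaluating the upper bound at $z=d/25$ thus gives $|\Omega_d(z)|\le e^{-cd}$ for all $z\ge d/25$. Finally, $\hat\kappa(k)=\int\kappa(r)\Omega_d(|k|r)$, and by (\ref{chi}) the mass of $\kappa$ in $r<1$ is at most $e^{-cd}$. Hence $|\hat\kappa(k)|\le e^{-cd}$ for $|k|>d/25$.

\end{document}
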